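# Adaptive trimming of the Hill estimator when both the tail regularity and the number of outliers are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Kallitsis and Stoev proved that the trimmed Hill estimator keeps the minimax rate in a Hall class if the second order parameter $\rho$ is known and only $o(n^{2\rho/(2\rho+1)})$ extremes are corrupted. We determine what can be achieved without these two assumptions. For every sample size, we describe up to a constant all combinations of errors that one estimator can attain across tail classes and contamination levels. Each combination is attained by a trimmed Hill estimator with data-driven trimming. Ignorance of the contamination alone costs a constant factor. Ignorance of both the contamination and $\rho$ costs a power of $n$, which we compute together with its exact constant. Under second order regular variation, a tuning-free trimming rule avoids this cost.

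## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. positive random variables whose distribution $F$ has tail quantile function
$$Q(t)=F^{-1}(1-1/t)=t^{\xi}L(t),\qquad t>1, \tag{1.1}$$
where $\xi>0$ and $L$ is slowly varying. Estimating the tail index $\xi$ from contaminated data requires two choices. The order statistics used must be large enough for $L$ to be nearly constant, and small enough not to be outliers. Both choices appear in the trimmed version of Hill's estimator [14] due to Bhattacharya, Kallitsis and Stoev [1]:
$$\widehat\xi_{k_0,k}=\frac{k_0}{k-k_0}\log\frac{X_{(n-k_0,n)}}{X_{(n-k,n)}}+\frac1{k-k_0}\sum_{i=k_0+1}^{k}\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}} .$$

Their optimality theorem [1, Theorem 3.3] concerns the Hall class $|L(t)-1|\le Bt^{-\rho}$. If $k\propto n^{2\rho/(2\rho+1)}$ and $h(k)=o(k)$, then uniformly over this class
$$\max_{k_0<h(k)}|\widehat\xi_{k_0,k}-\xi|=O_{\mathbb P}\big(n^{-\rho/(2\rho+1)}\big). \tag{1.2}$$
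This matches the clean-data lower bound of Hall and Welsh [13]. The theorem requires $\rho$ to be known, and it does not give the optimal rate for larger $k_0$. It also does not cover the sequential test by which [1] selects $k_0$ (see Remark 2.1). That test was extended to all max-domains of attraction in [3]. A joint choice of $k_0$ and $k$ was explored numerically in [2].

Much more is known for clean data. Drees [9] gave sharp risk bounds for known $\rho$, and Drees and Kaufmann [10] selected $k$ under second order regular variation. For unknown $\rho$, Carpentier and Kim [7] and Boucheron and Thomas [5] established the adaptive rate $(\log\log n/n)^{\rho/(2\rho+1)}$. Lederer, Sabourin and Taheri [16] gave an explicit rule valid under (1.1) alone.

Other problems suggest that the two kinds of adaptation conflict. Liu and Gao [18] proved that a density at a point cannot be estimated adaptively in both its smoothness and the contamination level. Jain, Orlitsky and Ravindrakumar [15] found a related obstruction for the mean. These results exclude certain rates without describing those that remain.

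*This paper* gives that description for the tail index. We allow $k_0$ corrupted top order statistics, as in [1], and also $m$ arbitrary replacements.

1. Theorem 2.3 characterizes, up to a constant and for every $n$, the errors attainable simultaneously over all tail classes, contamination levels and confidence levels.
2. In a known Hall class the minimax rate is
$$\phi_\rho(k_0,m)=\max\Big\{n^{-\rho/(2\rho+1)},\ (k_0/n)^{\rho},\ (m/n)^{\rho/(\rho+1)}\Big\}. \tag{1.3}$$
Data-driven trimming attains it without knowledge of $k_0$ or $m$.
3. Theorem 3.3 gives the asymptotic cost of joint adaptation with its exact constant. For example, if $\rho\in[1,2]$ and $k_0$ are both unknown, the best possible worst-case ratio of the error to $\phi_\rho(k_0,0)$ is $(1.7955\ldots+o(1))\,B\,n^{1/6}$.
4. Under second order regular variation, a rule using none of $\rho,k_0,m$ attains the minimax rate (Theorem 4.1). The Hall bound alone does not permit this, even at a fixed distribution (Proposition 4.2).

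Several tools are borrowed. The selection rule of Section 2 is Lepski's [17]. Piecewise Pareto alternatives and Fano-type bounds were used in [7, 5]. Section 3.2 follows the optimal recovery approach of Donoho [8], with a between-class modulus in the spirit of Cai and Low [6]. A frontier of attainable rates was described for bandit problems by Hadiji [12].

*Outline.* Section 2 contains the finite-sample theory. Section 3 treats Hall classes and Section 4 treats second order regular variation. The longer proofs are in Section 5.

## 2 Attainable Rates and Adaptive Trimming: The Finite-Sample Regime

### 2.1 Tail Classes and Contamination

Fix $\bar\rho>0$. An *envelope* is a nondecreasing function $b:(0,\infty)\to[0,\infty)$ with $b(0+)=0$ and $b(2u)\le2^{\bar\rho}b(u)$. Let $\mathcal D(b)$ consist of the distributions (1.1), with any $\xi>0$, such that
$$\Big|\log\frac{L(xt)}{L(t)}\Big|\le\xi\,b(1/t)\qquad\text{whenever } 1\le x\le2,\ t>1,\ b(1/t)\le1. \tag{2.1}$$
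The envelope $b=0$ gives the Pareto family, and $b(u)=Bu^\rho$ gives a Hall class up to constants (see (3.1)). Logarithmic and slower envelopes are also allowed.

A *$(k_0,m)$-corruption* has two steps. First, the $k_0$ largest observations are replaced by arbitrary values not below $X_{(n-k_0,n)}$. Then at most $m$ observations are replaced by arbitrary positive values. Both steps may depend on the whole sample and on auxiliary randomness. Estimators, including $\widehat\xi_{j,k}$, are computed from the corrupted sample.

Let $n\ge3$. A *scenario* is a triple $\theta=(b,k_0,m)$ with $k_0\le n/8$ and $m\le n$. We use the relative loss $d(x,y)=|\log(x/y)|$, taken to be infinite unless $x,y>0$. For an estimator $T$, put
$$p(T,\theta,x)=\sup\mathbb P\big(d(T,\xi)>x\big),\qquad R(T,\theta)=\sup\mathbb E\big[1\wedge d(T,\xi)^2\big].$$
Both suprema run over $F\in\mathcal D(b)$ and all $(k_0,m)$-corruptions. The error at confidence $1-\alpha$ is
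$$e_\alpha(T,\theta)=1\wedge\inf\{x>0:p(T,\theta,x)\le\alpha\}.$$
Throughout, $0<\alpha\le1/10$.

### 2.2 Automated Selection of the Trimming Window

**Remark 2.1.** Testing the spacings one at a time does not deliver the rate (1.2). Put $S_j=(k-j)\widehat\xi_{j,k}$. The level-$q$ test of [1] rejects at $j$ when $(S_{j+1}/S_j)^{k-j-1}$ is far from $1/2$.

Take Pareto data and $\sqrt k\ll k_0\ll k$. The difference $S_j-S_{j+1}$ is $j+1$ times the $(j+1)$-th log-spacing from the top. Hence a $(k_0,0)$-corruption can arrange $S_j=2^{1/(k-j-1)}S_{j+1}$ for all $j<k_0$. No rejection then occurs below $k_0$, and the other statistics are unchanged. With probability at least $1-q$ nothing is trimmed. However,
$$\log\frac{\widehat\xi_{0,k}}{\widehat\xi_{k_0,k}}=\log\Big(1-\frac{k_0}k\Big)+\sum_{j<k_0}\frac{\log2}{k-j-1}\sim-(1-\log2)\frac{k_0}k,$$
which is much larger in size than $k^{-1/2}$.

In this range of $k_0$, the fixed choice $\widehat\xi_{k,2k}$ avoids the problem (Lemma 5.2). When no bound on $k_0$ is available, we compare several such windows.

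A *schedule* is a finite sequence $\mathbf j=(j_1,\dots,j_M)$ of integers in $[1,n/3]$. It need not be monotone. The entry $j_l$ is the amount of trimming with which we try to reach accuracy of order
$$\delta_l=2^{-l-5}.$$

**Algorithm 1 (scheduled trimming).**

1. Compute $H_l=\widehat\xi_{j_l,2j_l}$ for $l=1,\dots,M$.
2. Let $\widehat l$ be the largest $l$ such that $d(H_l,H_i)\le50\delta_i$ for all $i<l$.
3. Return $\widehat\xi_{\mathbf j}=H_{\widehat l}$. For the empty schedule, return $1$.

**Definition 2.2.** Level $l$ is *safe* for $\theta=(b,k_0,m)$ if
$$2k_0\le j_l,\qquad m\le\delta_lj_l,\qquad b(6j_l/n)\le\delta_l. \tag{2.2}$$
Put $\pi_l=\sum_{i\le l}\exp(-j_i\delta_i^2)$. The *rate of the schedule* is $r_\alpha(\mathbf j,\theta)=\delta_l$, where $l\le M$ is the largest index such that levels $1,\dots,l$ are safe and $\pi_l\le\alpha$. If there is no such $l\geq1$, the rate is $1$.

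### 2.3 Optimality of Scheduled Trimming

The next theorem says that the explicit functions $r_\alpha(\mathbf j,\cdot)$ are attainable and that nothing essentially better is.

**Theorem 2.3 (attainable rates).** *There is a constant $C$, depending only on $\bar\rho$, with the following properties for every $n$.*

*(i) Every schedule satisfies $e_\alpha(\widehat\xi_{\mathbf j},\theta)\le75\,r_\alpha(\mathbf j,\theta)$ for all $\theta$ and $\alpha$.*

*(ii) For every estimator $T$ there is a single schedule $\mathbf j$ such that, for all $\theta$ and $\alpha$,*
$$r_\alpha(\mathbf j,\theta)\le C\,e_\alpha(T,\theta)\qquad\text{and}\qquad R(\widehat\xi_{\mathbf j},\theta)\le C\,R(T,\theta).$$

Section 5.2 contains the proof. The numerical constants are chosen for ease of verification and are not calibrated for practice.

Define
$$\psi_\alpha(\theta)=1\wedge\min_{1\vee2k_0\le j\le n/3}\max\Big\{b(j/n),\ \frac mj,\ \sqrt{\frac{\log(1/\alpha)}j}\Big\},$$
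and write $\theta\vee\theta'$ for the componentwise maximum of two scenarios.

**Corollary 2.4.** *The following hold with $c,C>0$ depending only on $\bar\rho$.*

*(i) For each envelope $b$, one schedule satisfies $e_\alpha(\widehat\xi_{\mathbf j},\theta)\le C\psi_\alpha(\theta)$ for all $\alpha$ and all $\theta=(b,k_0,m)$.*

*(ii) For every estimator $T$ and all $\theta,\theta'$,*
$$\max\{e_\alpha(T,\theta),e_\alpha(T,\theta')\}\ge c\,\psi_\alpha(\theta\vee\theta').$$

*In particular, $\psi_\alpha(\theta)$ is the minimax rate in scenario $\theta$.*

*Proof.* (i) Let $j_l$ be the largest positive integer $j\le n/3$ with $b(6j/n)\le\delta_l$. Continue while such an integer exists and $l\le n$.

Put $A=2\cdot8^{\bar\rho}$ and $\psi=\psi_\alpha(\theta)$. The claim is trivial if $A\psi>\delta_1$. Otherwise let $j$ attain $\psi$, and let $l$ be the largest index with $\delta_l\ge A\psi$. We have $l\le n$ because $\psi\ge n^{-1/2}$.

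For $i\le l$ we get $b(6j/n)\le\delta_i$, so $j_i\ge j$ and level $i$ is safe. Moreover $j_i\delta_i^2\ge4^{l-i+1}\log(1/\alpha)$, which gives $\pi_l\le\alpha$. Thus $r_\alpha\le\delta_l<2A\psi$.

(ii) Definition 2.2 shows that every schedule satisfies
$$\max\{r_\alpha(\mathbf j,\theta),r_\alpha(\mathbf j,\theta')\}=r_\alpha(\mathbf j,\theta\vee\theta')\ge\psi_\alpha(\theta\vee\theta').$$
Now apply Theorem 2.3(ii). ∎

Part (ii) is the obstruction to joint adaptation. Suppose that $\theta$ has an irregular tail and no outliers, while $\theta'$ has a regular tail and many outliers. In at least one of them, the estimator must pay for both defects.

## 3 The Hall Regime

Let $\mathcal H(B,\rho)$ be the class of distributions (1.1) such that, for some $\sigma>0$,
$$|\log(L(t)/\sigma)|\le\xi Bt^{-\rho}\qquad\text{whenever }Bt^{-\rho}\le1 .$$
As in [13], the scale is unknown. The class of [1] with index $\xi$ is contained in $\mathcal H(2B(1\vee\xi^{-1}),\rho)$. Summing (2.1) over the points $2^it$ gives the first inclusion below, and the triangle inequality gives the second:
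$$\mathcal D\big((1-2^{-\rho})Bu^\rho\big)\subset\mathcal H(B,\rho)\subset\mathcal D(2Bu^\rho). \tag{3.1}$$
We write $e_\alpha(T;B,\rho,k_0,m)$ for the error over $\mathcal H(B,\rho)$. In this section $\alpha$ is fixed, and constants may depend on $\alpha$ and on the ranges of $B$ and $\rho$.

### 3.1 Minimax Rates and Tolerance to Outliers

For $b(u)=Bu^\rho$ we have $\psi_\alpha\asymp\phi$, where $\phi=\phi_\rho(k_0,m)$. For the lower bound, use $j\ge k_0$ and compare $(j/n)^\rho$ with $j^{-1/2}$ and with $m/j$. For the upper bound, take $j=\lceil2n\phi^{1/\rho}\rceil$. If this exceeds $n/3$, then $\phi\ge9^{-\rho}$ and there is nothing to prove.

By Corollary 2.4 and (3.1), the minimax rate is therefore (1.3). It is attained by a schedule depending only on $n,B,\rho$.

**Remark 3.1.** The clean rate survives exactly when $k_0=O(n^{2\rho/(2\rho+1)})$ and $m=O(n^{\rho/(2\rho+1)})$. Arbitrary replacements are more harmful because they shift the ranks of the genuine observations.

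Now let $\rho$ be unknown. Put
$$\lambda_n=\log\log n,\qquad\zeta_\rho=(\lambda_n/n)^{\rho/(2\rho+1)},$$
so that $\zeta_\rho$ is the clean adaptive rate of [7, 5]. The next result identifies how much contamination is compatible with that rate.

**Corollary 3.2.** *Fix $B>0$ and $0<\rho_1<\rho_2$, and set*
$$\tau=\max\{(k_0/n)^{\rho_1},(m/n)^{\rho_1/(\rho_1+1)}\}.$$

*(i) For large $n$, one schedule satisfies, for all $\rho\in[\rho_1,\rho_2]$, $k_0\le n/8$ and $m\le n$,*
$$e_\alpha(\widehat\xi_{\mathbf j};B,\rho,k_0,m)\le\begin{cases}C\zeta_\rho,&\tau\le\zeta_{\rho_1},\\ C\tau,&\tau>\zeta_{\rho_1}.\end{cases}$$

*(ii) There is $c>0$ such that any estimator with $e_\alpha(T;B,\rho_1,0,0)<c\tau$ has error at least $c\tau$ under $(k_0,m)$-corruption, even over the exact Pareto family.*

See Section 5.3 for the proof. The tolerance of an adaptive estimator is thus set by the least regular class to which it adapts. Once $\tau$ exceeds a constant multiple of $\zeta_{\rho_1}$, its error for each $\rho>\rho_1$ jumps by a power of $n$.

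### 3.2 The Exact Cost of Joint Adaptation

We now take $m=0$, which is the contamination model of [1]. Let $\Theta_n$ be any set of triples $\theta=(B,\rho,k_0)$ with $(B,\rho)$ in a fixed compact subset of $(0,\infty)^2$ and with $k_0\le\bar k_n=o(n)$. Write $e_\alpha(T,\theta)=e_\alpha(T;B,\rho,k_0,0)$.

For $\theta,\theta'\in\Theta_n$, put $u=(k_0\vee k_0')/n$ and $\beta(v)=Bv^\rho+B'v^{\rho'}$, and define
$$\omega(\theta,\theta')=\inf_{s>0}\frac{\beta(u)+\beta(ue^s)}{s}. \tag{3.2}$$

**Theorem 3.3 (sharp adaptation).** *Let $g_n:\Theta_n\to(0,\infty)$ be arbitrary target rates. Suppose that*
$$\Omega_n=\sup_{\theta,\theta'\in\Theta_n}\frac{\omega(\theta,\theta')}{g_n(\theta)+g_n(\theta')}$$
*is finite and that $\Omega_n\inf_{\theta\in\Theta_n}g_n(\theta)/\zeta_\rho\to\infty$. Then*
$$\inf_T\sup_{\theta\in\Theta_n}\frac{e_\alpha(T,\theta)}{g_n(\theta)}=(1+o(1))\,\Omega_n .$$

The proof is in Section 5.3. The estimator constructed there uses slopes between pairs of order statistics. The hypothesis says that contamination, and not sampling noise, determines the answer. Outside this regime our results are sharp only up to constants.

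Let $c_*=\min_{s>0}(1+e^s)/s=3.5911\ldots$

**Corollary 3.4.** *Fix $B>0$ and $0<\rho_1<\rho_2$, and put*
$$\rho_*=\max\Big\{\rho_1,\frac{\sqrt{1+2\rho_2}-1}2\Big\},\qquad\nu=\frac{\rho_*}{\rho_2},\qquad\kappa=\frac{\rho_*(1-\nu)}{2\rho_*+1}.$$
*Then*
$$\inf_T\ \sup_{\rho_1\le\rho\le\rho_2}\ \max_{k_0\le n/\log n}\frac{e_\alpha(T;B,\rho,k_0,0)}{\phi_\rho(k_0,0)}\sim c_*B\rho_*\,\nu^\nu(1-\nu)^{1-\nu}\,n^{\kappa}.$$

*Proof.* We compute $\Omega_n$ for $g_n=\phi_\rho(k_0,0)$. Take a pair with $\rho\le\rho'$ and $u>0$. Evaluating (3.2) at the minimizer of $(1+e^{\rho s})/s$ gives the upper bound in
$$c_*B\rho\,u^\rho\le\omega(\theta,\theta')\le(c_*B\rho+Cu^{\rho'-\rho})u^\rho,$$
and dropping the terms in $\rho'$ gives the lower bound.

If $k_0\ge k_0'$, or if $u^{\rho'-\rho}\ge1/\log n$, the pair contributes $O(\log n)$ to $\Omega_n$. Otherwise it contributes at most $1+o(1)$ times
$$\frac{c_*B\rho\,u^\rho}{n^{-\rho/(2\rho+1)}+u^{\rho_2}}\le c_*B\rho\,y^y(1-y)^{1-y}\,n^{\rho(1-y)/(2\rho+1)},\qquad y=\rho/\rho_2 .$$
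Here we used $\sup_{z>0}z^y/(1+z)=y^y(1-y)^{1-y}$.

The derivative of the exponent of $n$ has the sign of $\rho_2-2\rho-2\rho^2$, so its unique maximizer is $\rho_*$. The prefactor is continuous in $\rho$. This gives the asserted expression as an asymptotic upper bound for $\Omega_n$.

The bound is attained asymptotically by the pair $(B,\rho_*,0)$, $(B,\rho_2,k_0)$ with
$$(k_0/n)^{\rho_2}\sim\frac{\nu}{1-\nu}\,n^{-\rho_*/(2\rho_*+1)}.$$
Since $\kappa>0$, the hypothesis of Theorem 3.3 holds. ∎

## 4 The Second Order Regime

The lower bounds above use tails that are very close to Pareto over a long range and then bend. Second order regular variation excludes such tails, much as self-similarity excludes the hard cases for confidence bands [11].

Assume that, for some $\sigma,\rho>0$, the function $a(t)=\log(L(t)/\sigma)$ is eventually nonzero and of one sign, and that
$$a(tx)/a(t)\to x^{-\rho}\qquad(t\to\infty,\ x>0). \tag{4.1}$$
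This follows from the second order condition of [1, Section 3.2] when $\rho>0$ and $c\ne0$ there.

Karamata's representation [4, Theorem 1.3.1] provides a continuous increasing function $b$ such that $b(u)\sim|a(1/u)|$ as $u\downarrow0$ and $b(u)/u^{2\rho}$ is nonincreasing. It is an envelope with $\bar\rho=2\rho$, and $F\in\mathcal D(Cb)$ for large $C$. By Corollary 2.4, the minimax rate over this class is $\psi_n=\psi_{1/10}(b,k_0,m)$.

**Algorithm 2 (trimming by contraction).**

1. Let $J$ be the largest power of two not exceeding $n/\log n$.
2. Compute $G_l=\widehat\xi_{2^{-l}J,\,2^{1-l}J}$ for $0\le l\le\log_2J$, and put $\Delta_l=|G_l-G_{l-1}|$.
3. Put $\widehat q=(\Delta_2/\Delta_1)^{1/2}$, or $\widehat q=0$ if $\Delta_1=0$.
4. Return $\widetilde\xi=G_l$ for the largest $l$ such that $\Delta_i\le\widehat q\,\Delta_{i-1}$ for all $2\le i\le l$.

This rule may run into the corrupted observations. It can do so only while the increments shrink geometrically, which limits their total effect.

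**Theorem 4.1.** *Suppose that (4.1) holds and that $k_0+m=O(n^{1-\epsilon})$ for some $\epsilon\in(0,1)$. Then, for every sequence of $(k_0,m)$-corruptions,*
$$\widetilde\xi-\xi=O_{\mathbb P}(\psi_n).$$
*In particular, if $a(t)\sim Dt^{-\rho}$ with $D\ne0$, the error is $O_{\mathbb P}(\phi_\rho(k_0,m))$.*

Theorem 4.1 concerns a fixed $F$, but this is not the reason that the cost disappears. Under the Hall bound alone, the obstruction is present at a single distribution.

**Proposition 4.2.** *Let $\rho>0$, $1\le k_0(n)=o(n)$ and $\tau_n=(k_0/n)^\rho$. Suppose that $d(T_n,\xi)=o_{\mathbb P}(\tau_n)$ for every $F$ with eventually constant $L$ and every sequence of $(k_0,0)$-corruptions. Then some $F\in\mathcal D(u^\rho)$ satisfies, on clean samples,*
$$\limsup_{n\to\infty}\mathbb P_F\big(d(T_n,\xi)\ge4^{-\rho-1}\tau_n\big)\ge1/2 .$$

Both results are proved in Section 5.4.

## 5 Appendix

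### 5.1 Auxiliary Lemmas

Let $U_1<\dots<U_n$ be uniform order statistics and $W_i=-\log U_i$. We represent the logarithm of the $i$-th largest clean observation as
$$Z_i=\xi W_i+N_i,\qquad N_i=\log L(1/U_i).$$
Its counterpart in the corrupted sample is $\widetilde Z_i$.

By Rényi's representation, the variables $E_i=i(W_i-W_{i+1})$, $i<n$, are i.i.d. standard exponential. Also $(U_i)_i\overset d=(\Gamma_i/\Gamma_{n+1})_i$, where the $\Gamma_i$ are partial sums of i.i.d. standard exponentials.

**Lemma 5.1.** *Let $1\le j\le n/3$, $2k_0\le j$ and $m\le j/4$. Define the linear functionals*
$$\Lambda^+(z)=z_{j+1-m}-z_{2j+1+m}+\frac1j\sum_{i=j+1}^{2j}(z_{i-m}-z_{2j+1+m}),$$
$$\Lambda^-(z)=z_{j+1+m}-z_{2j+1-m}+\frac1j\sum_{i=j+1}^{2j-2m}(z_{i+m}-z_{2j+1-m}).$$
*Then $\Lambda^-(Z)\le\widehat\xi_{j,2j}\le\Lambda^+(Z)$ for every $(k_0,m)$-corruption. For $0<t\le1$, with probability at least $1-2e^{-jt^2/12}$,*
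$$\Lambda^+(W)\le1+4m/j+t\qquad\text{and}\qquad\Lambda^-(W)\ge1-4m/j-t.$$

*Proof.* We have
$$\widehat\xi_{j,2j}=\widetilde Z_{j+1}-\widetilde Z_{2j+1}+\frac1j\sum_{i=j+1}^{2j}(\widetilde Z_i-\widetilde Z_{2j+1}).$$
Also $Z_{i+m}\le\widetilde Z_i\le Z_{i-m}$ for $k_0+m<i\le n-m$, a range that contains $j+1,\dots,2j+1$. This gives the upper bound. The lower bound follows after discarding the nonnegative summands with $i>2j-2m$.

Next, $\Lambda^\pm(W)=\sum_sc_s^\pm E_s$, where
$$c_s^+=\frac{(s+m)\wedge2j}{js}\quad(j-m<s\le2j+m),\qquad c_s^-=\frac{s-m}{js}\quad(j+m<s\le2j-m).$$
All weights are at most $1/(j-m)$, and $c_s^-\ge(1-m/j)/j$. Hence
$$\sum c_s^+\le1+4m/j,\qquad\sum c_s^-\ge1-3m/j,\qquad\sum(c_s^\pm)^2\le3/j.$$
Since $\log\mathbb Ee^{y(E_s-1)}\le y^2$ for $|y|\le1/2$, Chernoff's bound with parameter $\pm jt/6$ finishes the proof. ∎

**Lemma 5.2.** *Let $F\in\mathcal D(b)$, $0<\delta\le1/64$ and $1\le j\le n/3$. Suppose that $2k_0\le j$, $m\le\delta j$ and $b(6j/n)\le\delta$. With probability at least $1-4e^{-2j\delta^2}$, every $(k_0,m)$-corruption gives $d(\widehat\xi_{j,2j},\xi)\le25\delta$.*

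*Proof.* The binomial Chernoff bounds give
$$\mathbb P(U_{3j}>6j/n)\le e^{-3j/4},\qquad\mathbb P\big(U_{j+1-m}<3j/(8n)\big)\le e^{-j/8}.$$
Outside these events, all $U_i$ entering $\Lambda^\pm$ lie in $[3j/(8n),6j/n]$. The endpoints have ratio $16$. Four applications of (2.1) show that any two of the corresponding $N_i$ differ by at most $4\xi\delta$. Therefore $|\Lambda^\pm(N)|\le8\xi\delta$.

Lemma 5.1 with $t=5\delta$ now gives $|\widehat\xi_{j,2j}/\xi-1|\le17\delta$, with total failure probability at most $4e^{-2j\delta^2}$. Finally, $17\delta/(1-17\delta)\le25\delta$. ∎

For $h,v\in(0,1]$ and a standard exponential $E$, let $F_{h,v}$ be the law of
$$\exp\big\{E+(e^h-1)(E-\log(1/v))_+\big\}.$$
Its tail index is $e^h$. Let $P_{h,v}$ be the law of a clean $n$-sample from $F_{h,v}$, and let $P_0$ be that of a standard Pareto sample.

**Lemma 5.3.**

*(a) If $v=1$ or $b(v)\ge h$, then $F_{h,v}\in\mathcal D(b)$.*

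*(b) $\mathrm{KL}(P_{h,v}\|P_0)\le nvh^2$.*

*(c) If $k_0\ge2nv$ or $m\ge2nvh$, some $(k_0,m)$-corruption of a standard Pareto sample coincides, with probability at least $1/2$, with a sample of law $P_{h,v}$.*

*Proof.* (a) The function $w\mapsto\log L(e^w)$ is constant for $w\ge\log(1/v)$. Before that point its slope has absolute value $e^h-1\le he^h$.

(b) The two distributions agree below $1/v$ and give mass $v$ to the rest. The log-excesses are exponential with means $e^h$ and $1$. The divergence is therefore $nv(e^h-1-h)\le nvh^2$.

(c) Suppose that $k_0\ge2nv$, and generate both samples from the same exponentials. The second is obtained from the first by raising its $\mathrm{Bin}(n,v)$ largest values. By Markov's inequality, there are at most $k_0$ of them with probability at least $1/2$. Make the replacement on that event.

Suppose instead that $m\ge2nvh$. The density ratio above $1/v$ is at least $e^{-h}$, so the total variation distance between the marginals is at most $vh$. Couple the coordinates maximally and apply Markov's inequality to the number of mismatches. ∎

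### 5.2 Proofs for Section 2

**Proof of Theorem 2.3(i).** Suppose that levels $1,\dots,l$ are safe for $\theta$ and that $\pi_l\le1/4$. By Lemma 5.2, $d(H_i,\xi)\le25\delta_i$ for all $i\le l$, except with probability at most
$$4\sum_{i\le l}e^{-2j_i\delta_i^2}\le4\pi_l^2\le\pi_l.$$
On the good event, $l$ passes the test in Algorithm 1. Hence $\widehat l\ge l$ and $d(H_{\widehat l},H_l)\le50\delta_l$. We conclude that
$$p(\widehat\xi_{\mathbf j},\theta,75\delta_l)\le\pi_l, \tag{5.1}$$
which proves (i). ∎

**Proof of Theorem 2.3(ii).** For each accuracy, we find the smallest tail fraction in which $T$ reacts to a change of index. These fractions define the schedule.

*Step 1: construction.* Put $\gamma=2^{-6\bar\rho-5}$ and $h_l=4\gamma\delta_l$. Define
$$\mathcal S_l=\{\theta:p(T,\theta,\gamma\delta_l)\le1/10\},\qquad A_l=\{3\gamma\delta_l\le\log T\le5\gamma\delta_l\}.$$
The sets $\mathcal S_l$ decrease in $l$, and the events $A_l$ are pairwise disjoint.

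Fix $l$ with $\mathcal S_l\ne\emptyset$. Every class contains the Pareto laws, so $P_0(A_l)\le0.1$ and $P_{h_l,1}(A_l)\ge0.9$.

Suppose that $P_{h_l,v}(A_l)\ge0.9$ for some $v$. Data processing and Lemma 5.3(b) give
$$nvh_l^2\ge0.9\log\frac1{P_0(A_l)}-\log2 .$$
Since $0.9\log10-\log2>1$ and $(1+\log2)/0.9<2$, it follows that
$$nvh_l^2\ge1\qquad\text{and}\qquad P_0(A_l)\ge\exp(-2nvh_l^2). \tag{5.2}$$

Thus only finitely many $\mathcal S_l$ are nonempty, say those with $l\le M$. For each of them there is a smallest $v_l\in\{1,\frac12,\frac14,\dots\}$ with $P_{h_l,v_l}(A_l)\ge0.9$. Set
$$j_l=\lceil4nv_l\rceil\wedge\lfloor n/3\rfloor.$$
Since $n\ge nv_l\ge h_l^{-2}\ge12$, we have $nv_l/4\le j_l\le5nv_l$ and $\lfloor n/3\rfloor\ge n/4$.

*Step 2: level $l$ is safe for every $\theta=(b,k_0,m)\in\mathcal S_l$.* Suppose that $b(v_l/2)\ge h_l$. Then $F_{h_l,v_l/2}\in\mathcal D(b)$, and so $P_{h_l,v_l/2}(A_l)\ge0.9$. This contradicts the minimality of $v_l$. Therefore
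$$b(6j_l/n)\le b(30v_l)\le2^{6\bar\rho}b(v_l/2)\le2^{6\bar\rho}h_l\le\delta_l.$$

Suppose next that $k_0\ge2nv_l$ or $m\ge2nv_lh_l$. By Lemma 5.3(c), some corrupted standard Pareto sample falls in $A_l$ with probability at least $0.9-0.5$. On $A_l$ we have $d(T,1)>\gamma\delta_l$, which contradicts $\theta\in\mathcal S_l$.

Hence $2k_0<4nv_l$. Since also $2k_0\le n/4$, we get $2k_0\le j_l$. Likewise
$$m<2nv_lh_l\le32\gamma\delta_lj_l\le\delta_lj_l.$$
This proves (2.2).

*Step 3: the error probabilities.* We have $2nv_ih_i^2\le128\gamma^2j_i\delta_i^2\le j_i\delta_i^2$. By (5.2) and disjointness, for $l\le M$,
$$\pi_l\le\sum_{i\le l}P_0(A_i)\le P_0\big(d(T,1)>\gamma\delta_l\big).$$

*Step 4: conclusion.* Let $0<x\le\gamma/64$ satisfy $p(T,\theta,x)\le1/10$. Let $l$ be the largest index with $\gamma\delta_l\ge x$. Then $\delta_l<2x/\gamma$ and $\theta\in\mathcal S_i$ for all $i\le l$. So levels $1,\dots,l$ are safe, and
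$$\pi_l\le P_0(d(T,1)>x)\le p(T,\theta,x). \tag{5.3}$$

If $e_\alpha(T,\theta)<\gamma/64$, let $x\downarrow e_\alpha(T,\theta)$ to get $r_\alpha(\mathbf j,\theta)\le2e_\alpha(T,\theta)/\gamma$. Otherwise $r_\alpha\le1\le64e_\alpha(T,\theta)/\gamma$. This is the first assertion.

For the second, put $R=R(T,\theta)$ and $K=150/\gamma$. If $\sqrt{10R}<x<1/K$, Markov's inequality gives $p(T,\theta,x)\le1/10$. By (5.1) and (5.3),
$$p(\widehat\xi_{\mathbf j},\theta,Kx)\le P_0(d(T,1)>x).$$
Consequently
$$R(\widehat\xi_{\mathbf j},\theta)\le K^2\int_0^{1/K}2x\,p(\widehat\xi_{\mathbf j},\theta,Kx)\,dx\le K^2(10R+R).\qquad∎$$

### 5.3 Proofs for Section 3

**Proof of Corollary 3.2.** For (ii), apply Corollary 2.4(ii) to the scenarios $((1-2^{-\rho_1})Bu^{\rho_1},0,0)$ and $(0,k_0,m)$, and use (3.1).

For (i), put
$$A=18^{\rho_2}(1\vee2B),\qquad\eta_l=\delta_l/A,\qquad x_l=\max\{n\eta_l^{1/\rho_1},\lambda_n\eta_l^{-2}\},\qquad j_l=\lceil2x_l\rceil.$$
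Continue the schedule while $\eta_l\ge\zeta_{\rho_2}$. Then $M=O(\log n)$, so $\pi_M\le Me^{-2\lambda_n}\le\alpha$ for large $n$.

If $\rho\in[\rho_1,\rho_2]$ and $\eta_l\ge\zeta_\rho$, then $x_l\le n\eta_l^{1/\rho}$. Hence $j_l\le3n\eta_l^{1/\rho}\le n/6$ and $2B(6j_l/n)^\rho\le\delta_l$.

Put $z_l=\eta_l\vee\zeta_{\rho_1}$. The identity $\lambda_n\zeta_{\rho_1}^{-2}=n\zeta_{\rho_1}^{1/\rho_1}$ gives
$$x_l\ge nz_l^{1/\rho_1},\qquad\eta_lx_l\ge nz_l^{1+1/\rho_1}.$$
So $z_l\ge\tau$ implies $2k_0\le j_l$ and $m\le\delta_lj_l$.

It follows that all levels with $\eta_l\ge\zeta_\rho$ are safe when $\tau\le\zeta_{\rho_1}$. Otherwise all levels with $\eta_l\ge\tau$ are safe. Theorem 2.3(i) completes the proof. ∎

**Proof of Theorem 3.3.** Rescale $g_n$ so that $\Omega_n=1$. Then $\zeta_\rho=o(g_n(\theta))$. Here and below, all estimates are uniform over $\Theta_n$.

Let $[\rho_-,\rho_+]\subset(0,\infty)$ contain all values of $\rho$. For $u>0$, the function minimized in (3.2), divided by $\beta(u)$, lies between $(1+e^{\rho_-s})/s$ and $(1+e^{\rho_+s})/s$. Hence $\omega\asymp\beta(u)$, and the minimizing $s$ lies in a fixed compact subset of $(0,\infty)$. For $u=0$ take $s=1$.

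*Upper bound.* The law of the iterated logarithm for $\Gamma_i$ shows that, with probability tending to one,
$$|W_i-\log(n/i)|\le4\sqrt{\lambda_n/i}\qquad\text{for all }\log n\le i\le n. \tag{5.4}$$

Put $K_n=\exp(4\rho_+\sqrt{\lambda_n/\log n})$, so that $K_n\to1$. For $\theta=(B,\rho,k_0)$, let $I_\theta$ be the set of real $x$ such that
$$\Big|e^{-x}(\widetilde Z_i-\widetilde Z_{i'})-\log\frac{i'}i\Big|<K_nB\Big[\Big(\frac in\Big)^\rho+\Big(\frac{i'}n\Big)^\rho\Big]+9\sqrt{\frac{\lambda_n}i} \tag{5.5}$$
whenever $k_0\vee\log n<i<i'\le n$ and $B(2i'/n)^\rho\le1$.

Suppose that $\theta$ is the true scenario, so that $\widetilde Z_i=Z_i$ for $i>k_0$. On (5.4) and for large $n$, we have $U_i\le2i/n$ and $U_i^\rho\le K_n(i/n)^\rho$ for $i\geq\log n$. Thus $\log\xi\in I_\theta$.

Now take any data, any $x\in I_\theta$ and any $x'\in I_{\theta'}$, labelled so that $\rho\le\rho'$. With $u$ and $s$ as above, put
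$$u_0=\zeta_\rho^{1/\rho},\qquad\bar u=u\vee u_0,\qquad i=\lfloor n\bar u\rfloor+1,\qquad i'=\lceil ie^s\rceil.$$
Then $i$ exceeds a fixed positive power of $n$, and $i'/n\to0$. So (5.5) applies to this pair for both $\theta$ and $\theta'$, and both right-hand sides tend to zero. Also $\sqrt{\lambda_n/i}\le\zeta_\rho$ and $\beta(u_0e^s)=O(\zeta_\rho)$.

Divide (5.5) by $\log(i'/i)=s+o(1)$. This bounds the distances of $x$ and $x'$ from the logarithm of the slope $(\widetilde Z_i-\widetilde Z_{i'})/\log(i'/i)$. Adding the two bounds gives
$$|x-x'|\le(1+o(1))\frac{\beta(\bar u)+\beta(\bar ue^s)+18\zeta_\rho}s\le(1+o(1))\,\omega(\theta,\theta')+O(\zeta_\rho).$$
Therefore, for a deterministic sequence $\epsilon_n\to0$,
$$|x-x'|\le(1+\epsilon_n)\big(g_n(\theta)+g_n(\theta')\big). \tag{5.6}$$

Define
$$\log T=\inf\{x+(1+\epsilon_n)g_n(\theta):\theta\in\Theta_n,\ x\in I_\theta\},$$
with $T=1$ if the set is empty. This is measurable, because each condition $x\in I_\theta$ defines an open set of samples. If $\log\xi\in I_\theta$, the definition and (5.6) give $d(T,\xi)\le(1+\epsilon_n)g_n(\theta)$. This proves the upper bound.

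*Lower bound.* Choose $\theta,\theta'$ with $\omega=\omega(\theta,\theta')\ge(1-o(1))(g_n(\theta)+g_n(\theta'))$. Label them now so that $k_0\ge k_0'$. Since $\omega/\zeta_{\rho\wedge\rho'}\to\infty$, we have $k_0\to\infty$.

Put $v=(k_0-k_0^{2/3})/n$ and $w_0=\log(1/v)$. Let $\widetilde\omega$ be given by (3.2) with $v$ in place of $u$. Then $\widetilde\omega\sim\omega\to0$. Define
$$f_1(w)=Be^{-\rho w},\qquad f_2(w)=B'e^{-\rho'w},\qquad\ell(w)=\beta(v)+\widetilde\omega(w-w_0).$$
The definition of $\widetilde\omega$ gives $|\ell|\le f_1+f_2$ on $[0,w_0]$, with equality at $w_0$. Let $\chi=\ell/(f_1+f_2)$ on $[0,w_0]$ and $\chi=1$ afterwards. Set
$$V_1(w)=w+\chi(w)f_1(w),\qquad V_2(w)=w+\ell(w)-\chi(w)f_2(w).$$
These functions are continuous, agree on $[0,w_0]$, and satisfy $V_2\ge V_1$ beyond $w_0$.

Both are increasing for large $n$. On $(0,w_0)$,
$$|V_1'-1|\le\widetilde\omega+|\rho-\rho'|\max_{[0,w_0]}|\ell|=O(v^{\rho_-}\log(1/v))\to0.$$
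Beyond $w_0$, we have $V_1'\ge1-\rho Bv^\rho$ and $V_2'\ge1$.

Since $|\chi|\le1$, the law of $e^{V_1(E)}$ belongs to $\mathcal H(B,\rho)$ with index $1$. The law of $e^{V_2(E)}$ belongs to $\mathcal H(B',\rho')$ with index $1+\widetilde\omega$.

Generate both samples from the same exponentials. By Chebyshev's inequality, at most $k_0$ of these exceed $w_0$, with probability tending to one. On that event the second sample is a $(k_0,0)$-corruption of the first.

If $e_\alpha(T,\theta)+e_\alpha(T,\theta')<\log(1+\widetilde\omega)$, then $T$, computed from the second sample, would lie in each of two disjoint sets with probability at least $1-\alpha-o(1)$. This is impossible for large $n$. Thus every $T$ satisfies
$$e_\alpha(T,\theta)+e_\alpha(T,\theta')\ge(1-o(1))\big(g_n(\theta)+g_n(\theta')\big),$$
which proves the lower bound. ∎

### 5.4 Proofs for Section 4

**Proof of Theorem 4.1.** Taking $j\approx n^{1-\epsilon/2}$ shows that $\psi_n$ is bounded by a negative power of $n$. The same holds for the solution $u_n$ of $b(u_n)=\psi_n$. The integer attaining $\psi_n$ is at most $nu_n$, so
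$$nu_n\ge\max\{2k_0,\ m/\psi_n,\ \psi_n^{-2}\}.$$

Let $s_n\to\infty$ with $s_n\le\log n$. Let $j_*=2^{-l_*}J$ be the power of two in $[s_nnu_n,2s_nnu_n)$. Then $l_*\ge2$ for large $n$. For all powers of two $j\in[j_*,J]$,
$$2k_0\le j,\qquad m/j\le\psi_n/s_n,\qquad j\psi_n^2\ge s_nj/j_*,\qquad b(j/n)\ge\psi_n.$$

Apply Lemma 5.1 to each such $j$ with $t=\psi_ns_n^{-1/4}$. The total failure probability is at most $2\sum_{i\ge0}\exp(-2^i\sqrt{s_n}/12)$, which tends to zero. Outside the failure event, $\Lambda^+(W)\le1+o(\psi_n)$ and $\Lambda^-(W)\ge1-o(\psi_n)$ for all these $j$.

By the strong law for $\Gamma_i$, we have $\max_{j_*/2\le i\le n}|nU_i/i-1|\to0$ in probability. The uniform convergence theorem [4, Theorem 1.5.2] then gives
$$a(1/U_i)=a(n/j)\big((i/j)^\rho+o_{\mathbb P}(1)\big),$$
uniformly in $j\in[j_*,J]$ and $j/2\le i\le3j$.

The functionals $\Lambda^\pm$ vanish on constants, and $m/j\to0$ uniformly. Hence $\Lambda^\pm(N)=a(n/j)(\mu+o_{\mathbb P}(1))$, where
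$$\mu=1+\int_1^2x^\rho\,dx-2^{\rho+1}<0.$$
It follows that, uniformly in $0\le l\le l_*$,
$$G_l-\xi=\mu\,a(2^ln/J)\,(1+o_{\mathbb P}(1)).$$

Therefore $\Delta_l/\Delta_{l-1}\to2^{-\rho}$ in probability, uniformly in $2\le l\le l_*$. In particular $\widehat q\to2^{-\rho/2}\in(2^{-\rho},1)$. With probability tending to one, Algorithm 2 does not stop before $l_*$, and then
$$|\widetilde\xi-\xi|\le|G_{l_*}-\xi|+\frac{\widehat q}{1-\widehat q}\,\Delta_{l_*}\le Cb(j_*/n)\le C(2s_n)^{2\rho}\psi_n .$$
Since $s_n$ may diverge arbitrarily slowly, the error is $O_{\mathbb P}(\psi_n)$. ∎

**Proof of Proposition 4.2.** We construct continuous piecewise linear functions $V_i$, starting from $V_1(w)=w$. Let $F_i$ be the law of $e^{V_i(E)}$, and let $\xi_i$ be the final slope of $V_i$.

Given $V_i$, choose $n_i>n_{i-1}$ and put $v_i=k_0(n_i)/(4n_i)$ and $h_i=v_i^\rho/2$. By the hypothesis, $n_i$ can be taken so large that $v_i^\rho\le v_{i-1}^\rho/2$ (with $v_0=1$) and
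$$\mathbb P_{F_i}\big(d(T_{n_i},\xi_i)>h_i/2\big)\le1/4$$
under every $(k_0(n_i),0)$-corruption. Obtain $V_{i+1}$ by multiplying the slope of $V_i$ beyond $\log(1/v_i)$ by $e^{h_i}$.

Let $V=\lim V_i$, and let $F$ be the law of $e^{V(E)}$. Its index is $\xi=\exp\sum_ih_i$. For almost every $w$,
$$0\le1-V'(w)/\xi\le\sum_{i:\,v_i<e^{-w}}h_i\le e^{-\rho w}.$$
Hence $F\in\mathcal D(u^\rho)$.

We have $V=V_i$ up to $\log(1/v_i)$, and $V\ge V_i$ afterwards. By Markov's inequality, a clean $F$-sample of size $n_i$ is a $(k_0(n_i),0)$-corruption of an $F_i$-sample with probability at least $3/4$. Thus $d(T_{n_i},\xi_i)\le h_i/2$ with $\mathbb P_F$-probability at least $1/2$. Since $d(\xi,\xi_i)\ge h_i$, on this event
$$d(T_{n_i},\xi)\ge h_i/2=4^{-\rho-1}\tau_{n_i}.\qquad∎$$
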